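# Acceleration under fixed relative error in least squares, convex minimization and monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many residual evaluations are needed to solve an optimality system when each is known only to a fixed relative error $\alpha\in(0,1)$. Errors are adversarial, methods are deterministic and know $\alpha$ and the conditioning constants, and bounds are independent of the dimension. Let $\kappa$ be the condition number and $\gamma=\arccos(\alpha)/\pi$. For strongly convex quadratics, we find the exact minimax linear rate, which corresponds to $\Theta(\kappa^{1/(1+2\gamma)})$ evaluations per digit. For Lipschitz monotone equations with an error bound, the optimal number is $\kappa^{1/(2\gamma)+o(1)}$. The same exponent is optimal for twice continuously differentiable equality-constrained least-squares problems started near a KKT point with a noncritical multiplier, with no constraint qualification. For smooth convex functions with an error bound, the optimal exponent lies between $1/(1+2\gamma)$ and $1/(1+\gamma)$, and tends to $1/2$ as $\alpha\to0$. Thus every fixed relative error rules out the $\sqrt\kappa$ complexity, yet a polynomial acceleration over gradient descent survives for every $\alpha<1$. The exact exponent for this last class remains open.

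**Keywords:** Relative error, inexact gradient, constrained nonlinear least squares, monotone equations, acceleration, oracle complexity

## 1 Introduction

We study the cost of solving an optimality system $G=0$ from inaccurate values of $G$. Our motivating example is the KKT system of
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \tfrac12\|F(x)\|^2\quad\text{subject to } c(x)=0, \tag{1}
$$
where $F$ and $c$ are vector valued and twice continuously differentiable. We also treat gradients of convex functions and monotone operators. A call to the oracle at a point $x$ returns any vector $\tilde g$ such that
$$
\|\tilde g-G(x)\|\le\alpha\|G(x)\|, \tag{2}
$$
where $\alpha\in(0,1)$ is fixed.

Orban and Siqueira (2019) solve (1) by a cascade in which each floating-point system warm starts the next. On their examples, starting in low precision adds few or no evaluations. We ask what such inaccuracy costs in the worst case for methods that only evaluate residuals. Condition (2) describes a residual that is rounded or compressed after being computed. It also describes a stage of a cascade, because an evaluation with absolute error at most $\tau$ satisfies (2) as long as $\|G(x)\|\ge\tau/\alpha$.

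The answer depends on $\alpha$ through
$$
\gamma:=\arccos(\alpha)/\pi\in(0,\tfrac12).
$$
The table gives the exponent of the condition number $\kappa$ in the optimal number of calls per digit, for deterministic methods in unrestricted dimension. Sections 2 and 4 define the classes precisely.

| Problem class | Exact oracle | Relative error $\alpha$ | $\alpha=1/2$ |
|---|---|---|---|
| Strongly convex quadratics | $1/2$ | $1/(1+2\gamma)$ | $3/5$ |
| Smooth convex functions with an error bound | $1/2$ | in $[1/(1+2\gamma),\,1/(1+\gamma)]$ | in $[3/5,\,3/4]$ |
| Lipschitz monotone equations with an error bound | $1$ | $1/(2\gamma)$ | $3/2$ |
| Problem (1), near a noncritical KKT pair | $1$ | $1/(2\gamma)$ | $3/2$ |

In the first row we find the optimal linear rate exactly. In the other rows, the upper bounds hold with every exponent larger than the one displayed. In the second row, we also obtain the exponent $\frac12+O(\log\log(1/\alpha)/\log(1/\alpha))$ as $\alpha\to0$. None of our methods requires $\alpha$ to decrease as $\kappa$ grows.

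### Related research

Polyak (1987) shows that gradient descent tolerates any $\alpha<1$, and de Klerk et al. (2020) give tight rates for it. Its exponent is one. Carter (1991) uses relative errors in trust-region methods.

Lessard et al. (2016), Cyrus et al. (2018) and Gannot (2022) analyze momentum methods under (2) with tools from robust control. The best explicit guarantees that we know of are those of Kornilov et al. (2023) and Vasin et al. (2025). They retain the $\sqrt\kappa$ complexity when $\alpha$ is at most of order $\kappa^{-1/2}$, and are of order $\kappa$ at fixed $\alpha$. For saddle-point problems, the guarantees of Vasin et al. (2025) require $\alpha$ to decrease with $\kappa$.

For linear systems, Golub and Overton (1988) study inexact Chebyshev iterations, and Knyazev and Lashuk (2007) show that variable preconditioning can slow conjugate gradients to the rate of steepest descent. Gratton et al. (2018) and Brisebarre et al. (2026) study variable precision in Krylov and Newton methods. Lower bounds for exact oracles are given by Nemirovsky and Yudin (1983) and, for randomized methods, by Dereziński et al. (2026).

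We borrow several tools. Fractional integration as a way to obtain a uniform phase margin goes back to Bode (1945), and we use its classical discretization (Lubich, 1986). We combine convexity and monotonicity inequalities with multipliers of the type introduced by Zames and Falb (1968). Iterations built from conformal maps are classical (Eiermann et al., 1985), and Ugrinovskii et al. (2023) give a related treatment of the heavy-ball method. Our nested method builds on accelerated proximal iterations (Güler, 1992), the three-sequence scheme of Auslender and Teboulle (2006), and the inexact models of Devolder et al. (2014). Our lower bounds use a standard rotation argument (Nemirovsky and Yudin, 1983; Carmon et al., 2020).

### Notation

Norms and inner products are Euclidean. For sequences of vectors, $\langle u,v\rangle=\sum_k\langle u_k,v_k\rangle$, and scalar matrices act on the index $k$. Complex powers use the principal branch. The conjugate of a convex function $f$ is $f^*$. Constants hidden by $O$, $\Omega$ and $\Theta$ may depend on $\alpha$ and on the parameter $\sigma$ below, but not on $\kappa$ or the dimension.

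## 2 Residuals with relative errors

Let $G:\mathbb R^n\to\mathbb R^n$, $0<\mu<L$ and $\kappa:=L/\mu$. We consider the following assumptions.

**Assumption 1** *The map $G$ is $L$-Lipschitz, its set of zeros $\mathcal S$ is nonempty, and $\mu\operatorname{dist}(x,\mathcal S)\le\|G(x)\|$ for all $x$.*

**Assumption 2** *The map $G$ is monotone, i.e., $\langle G(x)-G(y),x-y\rangle\ge0$ for all $x$ and $y$.*

**Assumption 3** *We have $G=\nabla f$ with $f$ convex.*

**Assumption 4** *We have $G(x)=H(x-x^*)$, where $H$ is symmetric with spectrum in $[\mu,L]$.*

The error bound in Assumption 1 follows from $\mu$-strong convexity or monotonicity, but it also allows nonisolated solutions. Assumption 2 covers convex-concave saddle-point problems, and Assumption 4 covers linear least squares with full column rank.

For a class of problems, let $N(\epsilon)$ be the least number of calls with which a deterministic method, given $x_0$, $\alpha$, $L$ and $\mu$, can guarantee $\|G(x)\|\le\epsilon\|G(x_0)\|$. The guarantee must hold in every dimension and for all answers satisfying (2). The cost per digit is
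$$
\mathcal N:=\limsup_{\epsilon\to0}\frac{N(\epsilon)}{\ln(1/\epsilon)}.
$$
Only calls are counted, and all other arithmetic is exact.

### 2.1 Algorithms

Gradient descent sums past residuals. Our first method replaces this sum by one of fractional order $\beta$. We choose $\sigma\in(0,\gamma)$, so that $\cos\pi\sigma>\alpha$, and set
$$
\beta:=2\sigma\ \text{ under Assumption 2},\qquad \beta:=1+\sigma\ \text{ under Assumption 3}. \tag{3}
$$
Write $(1-\zeta)^{-\beta}=\sum_{k\ge0}a_k\zeta^k$. Then $a_0=1$ and $0<a_k=O((k+1)^{\beta-1})$.

> **Algorithm 2.1** One fractional cycle
>
> **Require:** $y_0$, $\sigma$, $\beta$, $N$
>
> 1. Set $h=(\cos\pi\sigma-\alpha)/(8L)$.
> 2. For $k=1,\dots,N$, set $x_k=y_0-h\sum_{i=1}^{k-1}a_{k-i}\tilde g_i$ and obtain $\tilde g_k$ by a call at $x_k$.
> 3. Return an $x_k$ for which $\|\tilde g_k\|$ is smallest.

Our second method is for quadratics. For a compact set $\Lambda\subset\mathbb C\setminus\{0\}$, define
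$$
\Lambda_\alpha:=\{z\in\mathbb C: |z-\lambda|\le\alpha|\lambda|\text{ for some }\lambda\in\Lambda\}.
$$
The set $[\mu,L]_\alpha$ is the convex hull of two disks. Let $\psi$ map the unit disk conformally onto its complement in the Riemann sphere, with a pole of negative residue at $0$. The map $\psi$ extends continuously to the unit circle. By symmetry, it maps $(0,1)$ onto $(-\infty,(1-\alpha)\mu)$. There is therefore a unique $\rho=\rho(\alpha,\kappa)\in(0,1)$ with $\psi(\rho)=0$. Write $\psi(\rho\zeta)=\sum_{j\ge-1}\psi_j\zeta^j$, where the $\psi_j$ are real.

> **Algorithm 2.2** Conformal iteration
>
> **Require:** $x_0$
>
> For $k=0,1,\dots$, obtain $\tilde g_k$ by a call at $x_k$, and define $x_{k+1}$ by
> $$\sum_{j=-1}^{k-1}\psi_j(x_{k-j}-x_0)=\tilde g_k.$$

Our third method is for convex functions and $\alpha\le10^{-4}$. Its parameters are
$$
\theta:=2\alpha,\qquad K:=1+\frac1{8\theta^2},\qquad \ell:=\Big\lceil\frac{\ln(5K^2)}{\theta}\Big\rceil,\qquad \lambda_j:=\frac{\theta K^j}{48L}. \tag{4}
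$$
Let $\pi_1,\dots,\pi_\ell$ be proportional to $(1-\theta)^{\ell-k}$ and sum to one. The procedure $P_j(x,p)$ estimates the gradient at $x$ of the Moreau envelope with parameter $\lambda_j$, starting from the guess $p$.

> **Algorithm 2.3** Nested procedure $P_j(x,p)$
>
> 1. If $j=0$, return the answer to a call at $x-\lambda_0p$.
> 2. Set $\nu=\lambda_j-\lambda_{j-1}$, $p_0=p$ and $u_0=x-\nu p$.
> 3. For $k=1,\dots,\ell$, compute in order
> $$\begin{aligned}x_k&=(1-\theta)u_{k-1}+\theta(x-\nu p_{k-1}),\\ \tilde d_k&=P_{j-1}(x_k,p_{k-1}),\\ p_k&=(1-\theta)p_{k-1}+\theta\tilde d_k,\\ u_k&=(1-\theta)u_{k-1}+\theta(x-\nu p_k).\end{aligned}$$
> 4. Return $\sum_k\pi_k\tilde d_k$.

## 3 Global convergence

We begin with Algorithm 2.1. Write
$$
(1-\zeta)^\sigma=1-\sum_{d\ge1}t_d\zeta^d,\qquad \tau_k:=\sum_{d\ge k}t_d.
$$
Here $t_1=\sigma$ and $t_{d+1}=t_d(d-\sigma)/(d+1)$. The $t_d$ are positive, decreasing and sum to one, with $t_d=O(d^{-1-\sigma})$ and $\tau_k=O(k^{-\sigma})$. Let $T$ be the $N\times N$ lower triangular Toeplitz matrix with symbol $(1-\zeta)^\sigma$. Its inverse has symbol $(1-\zeta)^{-\sigma}$, and its $k$-th row sums to $\tau_k$.

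The following inequality is the source of the threshold $\sigma<\gamma$.

**Lemma 1** *Let $0<\sigma<\frac12$ and $0\le\alpha'\le\cos\pi\sigma$. If $u,e\in(\mathbb R^n)^N$ satisfy $\|e\|\le\alpha'\|u\|$, then*
$$
\langle Tu,T^{-1}(u+e)\rangle\ge(\cos\pi\sigma-\alpha')\|u\|^2.
$$

**Proof.** Extend $u$ and $e$ by zero to all integer indices, and let $P(\zeta):=\sum_{k=1}^N(Tu)_k\zeta^k$. On the unit circle, $P(\zeta)(1-\zeta)^{-\sigma}$ and $P(\zeta)(1-\bar\zeta)^{-\sigma}$ have the same norm, and both are square integrable because $\sigma<\frac12$. Let $w$ and $q$ be their respective sequences of Fourier coefficients.

We have $w_k=u_k$ for $k\le N$ and $q_k=0$ for $k>N$. Hence $\|u\|\le\|w\|=\|q\|$ and $\langle q,u\rangle=\langle q,w\rangle$. Because $|\arg(1-\zeta)|\le\pi/2$, Parseval's identity gives
$$
\langle q,w\rangle=\frac1{2\pi}\int_{|\zeta|=1}\|P(\zeta)\|^2\operatorname{Re}(1-\zeta)^{-2\sigma}\,|d\zeta|\ge\cos(\pi\sigma)\|q\|^2.
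$$
The restriction of $q$ to $\{1,\dots,N\}$ is $T^{-\mathsf T}Tu$. Therefore,
$$
\langle Tu,T^{-1}(u+e)\rangle=\langle q,u+e\rangle\ge(\cos\pi\sigma-\alpha')\|q\|^2\ge(\cos\pi\sigma-\alpha')\|u\|^2.\qquad\square
$$

**Theorem 1** *Let Assumption 1 hold with Assumption 2 or 3. Let $0<\sigma<\gamma$ and let $\beta$ be given by (3). There is a cycle length $N=O(\kappa^{1/\beta})$, depending only on $\alpha$, $\sigma$ and $\kappa$, for which Algorithm 2.1 returns $x$ with $\|G(x)\|\le\frac12\|G(y_0)\|$. Restarting therefore reduces the residual by a factor $\epsilon\le\frac12$ in $O(\kappa^{1/\beta}\log(1/\epsilon))$ calls.*

**Proof.** For $1\le k\le N$, define $y_k:=x_k-h\tilde g_k$, $g_k:=G(y_k)$ and $v_k:=y_k-y_0$. Let $g:=(g_1,\dots,g_N)$ and $g_0:=G(y_0)$. Since $\|g_k-G(x_k)\|\le2hL\|G(x_k)\|$,
$$
\|\tilde g_k-g_k\|\le\alpha'\|g_k\|,\qquad \alpha':=\frac{\alpha+2hL}{1-2hL}\le\alpha+\tfrac23(\cos\pi\sigma-\alpha).
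$$
Let $C$ denote constants that depend only on $\alpha$ and $\sigma$. Lemma 1 gives
$$
\|g\|^2\le C\langle Tg,T^{-1}\tilde g\rangle. \tag{5}
$$

We have $v_k=-h\sum_{i\le k}a_{k-i}\tilde g_i$. Young's convolution inequality yields $(\sum_{k\le m}\|v_k\|^2)^{1/2}\le Chm^\beta\|g\|$ for $m\le N$. Fix an integer $D$ with $1\le D\le N/2$. The Cauchy–Schwarz inequality on dyadic blocks of indices gives
$$
\sum_{k\le D}k^{-\beta}\|v_k\|\le Ch\sqrt D\,\|g\|. \tag{6}
$$

*Monotone case.* Here $Tv=-hT^{-1}\tilde g$. The matrix $M:=T^{\mathsf T}T$ has nonpositive off-diagonal entries, because for $i<j$,
$$
M_{ij}=-t_{j-i}+\sum_{d=1}^{N-j}t_{j-i+d}\,t_d\le0.
$$
Its row sums are
$$
r_j=\tau_j-\sum_{d=1}^{N-j}t_d\tau_{j+d}=\sum_{d\ge1}t_d(\tau_j-\tau_{j+d})+\sum_{d>N-j}t_d\tau_{j+d}.
$$
From $0\le\tau_j-\tau_{j+d}\le\min\{d\,t_j,\tau_j\}$, we obtain
$$
0\le r_j\le Cj^{-2\sigma}+CN^{-\sigma}(N-j+1)^{-\sigma}.
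$$
In particular, $r_j\le Cj^{-\beta}$ for $j\le D$, and $\sum_{j>D}r_j^2\le CND^{-2\beta}$.

Monotonicity implies
$$
\langle Tg,Tv\rangle=\sum_jr_j\langle g_j,v_j\rangle-\sum_{i<j}M_{ij}\langle g_i-g_j,v_i-v_j\rangle\ge\sum_jr_j\langle g_j,v_j\rangle.
$$
Monotonicity between $y_j$ and $y_0$ gives $-\langle g_j,v_j\rangle\le\|g_0\|\|v_j\|$. Monotonicity between $y_j$ and a zero of $G$ nearest to $y_0$ gives $-\langle g_j,v_j\rangle\le\|g_j\|\|g_0\|/\mu$. We use the first bound for $j\le D$ and the second for $j>D$. By (5) and (6),
$$
h\|g\|^2\le C\|g_0\|\|g\|\big(h\sqrt D+\sqrt N D^{-\beta}/\mu\big). \tag{7}
$$

*Convex case.* The increments $z_k:=y_k-y_{k-1}$ satisfy $z=-hT^{-1}\tilde g$. Set $y_k:=y_N$ for $k>N$, and let $f_k:=f(y_k)$. Summation by parts gives
$$
(T^{\mathsf T}z)_j=(y_j-y_{j-1})+\sum_{d\ge1}(t_d-t_{d+1})(y_j-y_{j+d}).
$$
All coefficients are nonnegative, and $\langle g_j,y_j-y_i\rangle\ge f_j-f_i$ by convexity. Thus $\langle g_j,(T^{\mathsf T}z)_j\rangle$ is at least the $j$-th entry of $T^{\mathsf T}(f_k-f_{k-1})_{k=1}^N$. Summing over $j$, we find
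$$
-\langle Tg,z\rangle\le\sum_{k=1}^N\tau_k(f_{k-1}-f_k)=\sum_{k\ge1}t_k(f_0-f_k).
$$
For $k\le D$, we use $f_0-f_k\le\|g_0\|\|v_k\|$. For $k>D$, we use $f_0-f_k\le f_0-\min f\le\|g_0\|^2/\mu$. By (5) and (6),
$$
h\|g\|^2\le Ch\sqrt D\,\|g_0\|\|g\|+CD^{1-\beta}\|g_0\|^2/\mu. \tag{8}
$$

Since $1/(h\mu)\le C\kappa$, each of (7) and (8) implies
$$
\min_{1\le k\le N}\|g_k\|\le\frac{\|g\|}{\sqrt N}\le C\big(\sqrt{D/N}+\kappa D^{-\beta}\big)\|g_0\|.
$$
The returned point satisfies $\|G(x)\|\le2(1-\alpha)^{-1}\min_k\|g_k\|$. It suffices to take $D=\lceil(R\kappa)^{1/\beta}\rceil$ and $N=R^2D$, where $R\ge2$ is a sufficiently large integer depending only on $\alpha$ and $\sigma$. $\square$

Our next result concerns Algorithm 2.2. Theorem 5 will show that its rate cannot be improved.

**Theorem 2** *Let Assumption 4 hold and $\rho<r<1$. There exist $\alpha_r>\alpha$ and $C_r$, depending only on $\alpha$, $\kappa$ and $r$, such that Algorithm 2.2 satisfies*
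$$
\|x_k-x^*\|\le C_r\,r^k\|x_0-x^*\|\qquad(k\ge0)
$$
*whenever all relative errors are at most $\alpha_r$. Moreover,*
$$
\ln\frac1\rho\ge\frac{\ln2}{12}\Big(\frac{1-\alpha}{2\kappa}\Big)^{1/(1+2\gamma)}. \tag{9}
$$

**Proof.** We may take $x_0=0$ and $L=1$. To bound a given iterate, we may replace all later answers by exact ones. The generating function $E(\zeta)$ of the errors $\tilde g_k-G(x_k)$ is then a polynomial. With $Z(\zeta):=\sum_k(x_k-x^*)\zeta^k$, the iteration reads
$$
Z(\zeta)=(\psi(\rho\zeta)I-H)^{-1}\Big(E(\zeta)-\frac{\psi(\rho\zeta)}{1-\zeta}x^*\Big).
$$
The singularities at $0$ and $1$ are removable, so $Z$ is analytic for $|\zeta|<1/\rho$.

On the circle $|\zeta|=1/r$, the value $\psi(\rho\zeta)$ lies outside $[\mu,1]_\alpha$. By compactness, there is $\bar\alpha>\alpha$ such that $|\psi(\rho\zeta)-\lambda|\ge\bar\alpha\lambda$ on this circle for all $\lambda\in[\mu,1]$. Choose $\alpha_r\in(\alpha,\bar\alpha)$, and let $\|\cdot\|_r$ be the normalized $L^2$ norm on the circle. Parseval's identity gives $\|E\|_r\le\alpha_r\|HZ\|_r$. Since $H$ is symmetric,
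$$
\bar\alpha\|HZ\|_r\le\alpha_r\|HZ\|_r+\Big\|\frac{\psi(\rho\zeta)}{1-\zeta}\Big\|_r\|x^*\|.
$$
The first claim follows from $\mu r^{-k}\|x_k-x^*\|\le\|HZ\|_r$.

To prove (9), let $\Gamma$ be the Green function of the complement of $[\mu,1]_\alpha$ with pole at infinity, so that $\Gamma(0)=\ln(1/\rho)$. Set $b:=1+2\gamma$. The set $[\mu,1]_\alpha$ lies in the disk of radius $2$ and does not meet the sector
$$
\{0<|z|<4,\ |\arg(-z)|<b\pi/2\}.
$$
In this sector, $\operatorname{Re}(-z)^{1/b}$ is harmonic. It vanishes on the straight sides and is at most $4$ on the arc, where $\Gamma\ge\ln2$. The maximum principle gives $\Gamma(z)\ge\frac{\ln2}{4}\operatorname{Re}(-z)^{1/b}$. Finally, Harnack's inequality in the disk $|z|<(1-\alpha)\mu$ gives $\Gamma(0)\ge\frac13\Gamma(-(1-\alpha)\mu/2)$. $\square$

For convex functions, the exponent in Theorem 1 exceeds $2/3$ however small $\alpha$ is. Algorithm 2.3 removes this limitation. The difficulty is that errors could be amplified at each level of the recursion. We avoid this by charging each level only for the part of the error variance that arises at that level.

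Let $f_\lambda(x):=\min_y\{f(y)+\|y-x\|^2/(2\lambda)\}$. Recall that $\nabla f_\lambda$ is $1/\lambda$-Lipschitz, that $(f_\lambda)^*=f^*+\frac\lambda2\|\cdot\|^2$, and that $d=\nabla f_\lambda(x)$ if and only if $d=\nabla f(x-\lambda d)$. The Fenchel–Young gap satisfies
$$
\delta_\lambda(x,d):=f_\lambda(x)+(f_\lambda)^*(d)-\langle d,x\rangle\ge\tfrac\lambda2\|d-\nabla f_\lambda(x)\|^2. \tag{10}
$$

The output of $P_j$ is an average of $\ell^j$ answers, whose weights are products of the $\pi_k$. We write $\mathbb E$ for this finite weighted average over calls, and $\mathbb V[v]:=\mathbb E\|v-\mathbb Ev\|^2$. At each call, $g$ is the true gradient and $e:=\tilde g-g$.

**Lemma 2** *Let $f$ be convex with $L$-Lipschitz gradient, and let the parameters be given by (4) with $\alpha\le10^{-4}$. For arbitrary answers, whether or not they satisfy (2), the execution of $P_j(x,p)$ satisfies*
$$
\mathbb V[\tilde g]+\frac{24}{\theta\lambda_j}\,\delta_{\lambda_j}(x,\mathbb Eg)\le5K\,\mathbb E\|e\|^2+\|p-\nabla f_{\lambda_j}(x)\|^2. \tag{11}
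$$

**Proof.** We use induction on $j$, simultaneously for all $f$. Write $d:=\mathbb Eg$ and $d^*:=\nabla f_{\lambda_j}(x)$.

For $j=0$, the variance vanishes and $d=\nabla f(x-\lambda_0p)$. Hence $\|d-d^*\|\le L\lambda_0\|p-d^*\|$ and $\|d-p\|\le2\|p-d^*\|$. Taking $y=x-\lambda_0d$ in the definition of $f_{\lambda_0}$ gives
$$
\delta_{\lambda_0}(x,d)\le f(y)+f^*(d)-\langle d,y\rangle\le\tfrac12L\lambda_0^2\|d-p\|^2.
$$
Since $L\lambda_0=\theta/48$, (11) follows.

Let $j\ge1$. We scale $f$ so that $\lambda_{j-1}=1$, which gives $\lambda_j=K$ and $\theta^2\nu=1/8$. Let $\mathbb E_k$ and $\mathbb V_k$ refer to the $k$-th recursive call. Set
$$
d_k:=\mathbb E_kg,\qquad b_k:=\mathbb E_ke,\qquad \Delta_k:=\tilde d_k-p_{k-1},
$$
so that $\tilde d_k=d_k+b_k$. A bar denotes the average over $k$ with weights $\pi_k$.

*Removing the mean error.* The answers in call $k$ may be viewed as answers for $f+\langle b_k,\cdot\rangle$ with errors $e-b_k$. For this function, the mean true gradient is $\tilde d_k$, and completing the square shows that its gap at $(x_k,\tilde d_k)$ equals
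$$
\varepsilon_k:=\delta_1(x_k-b_k,d_k).
$$
We apply the induction hypothesis to this function. By (10), the last term of (11) is at most $2\|\Delta_k\|^2+4\varepsilon_k$. Hence
$$
\mathbb V_k[\tilde g]+(24/\theta-4)\varepsilon_k\le5K\,\mathbb V_k[e]+2\|\Delta_k\|^2. \tag{12}
$$
Smoothness of $f_1$ and (10) also give
$$
\delta_1(x_k,d_k)\le2\varepsilon_k+\|b_k\|^2. \tag{13}
$$

*A potential for one level.* The point $u^*:=x-\nu d^*$ satisfies $\nabla f_1(u^*)=d^*$. From now on, we measure $x_k$ and $u_k$ from $u^*$, and we measure $p$, $p_k$, $d$, $d_k$ and $\tilde d_k$ from $d^*$. Define
$$
\phi(u):=f_1(u^*+u)-f_1(u^*)-\langle d^*,u\rangle.
$$
Then $0\le\phi\le\frac12\|\cdot\|^2\le\phi^*$. In these coordinates, the gap in (11) is $\phi^*(d)+\frac\nu2\|d\|^2$, and the left side of (13) is $\phi(x_k)+\phi^*(d_k)-\langle d_k,x_k\rangle$. The iterates satisfy
$$
u_k=(1-\theta)u_{k-1}-\theta\nu p_k,\qquad p_k-p_{k-1}=\theta\Delta_k,\qquad u_k-x_k=-\Delta_k/8.
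$$

Smoothness of $\phi$, (10) and (13) yield
$$
\phi(u_k)\le\langle d_k,u_k\rangle-\phi^*(d_k)+4\varepsilon_k+2\|b_k\|^2+\tfrac1{64}\|\Delta_k\|^2.
$$
By Fenchel's inequality,
$$
\langle d_k,u_k\rangle-\phi^*(d_k)\le(1-\theta)\phi(u_{k-1})-\theta\phi^*(d_k)-\theta\nu\langle d_k,p_k\rangle.
$$
Finally, $\theta d_k=p_k-(1-\theta)p_{k-1}-\theta b_k$ implies
$$
2\theta\langle d_k,p_k\rangle\ge\|p_k\|^2-(1-\theta)\|p_{k-1}\|^2+(1-\theta)\theta^2\|\Delta_k\|^2-\theta\|b_k\|^2.
$$
With $\Psi_k:=\phi(u_k)+\frac\nu2\|p_k\|^2$, these three inequalities give
$$
\Psi_k+\theta\phi^*(d_k)+\tfrac1{64}\|\Delta_k\|^2\le(1-\theta)\Psi_{k-1}+4\varepsilon_k+(2+\tfrac12\theta\nu)\|b_k\|^2.
$$

We multiply by $(1-\theta)^{\ell-k}$, sum over $k$, and divide by $s:=1-(1-\theta)^\ell\in[\frac12,1]$. Since $\Psi_0\le\frac12K^2\|p\|^2$ and $2/\theta+\nu/2\le K$,
$$
\Psi_\ell+\overline{\phi^*(d_k)}+\frac{\overline{\|\Delta_k\|^2}}{64\theta}\le Q:=K^2(1-\theta)^\ell\|p\|^2+\frac4\theta\,\overline{\varepsilon_k}+K\,\overline{\|b_k\|^2}. \tag{14}
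$$

*Closing the induction.* It follows from (14) that
$$
\overline{\|\tilde d_k\|^2}\le2\,\overline{\|d_k\|^2}+2\,\overline{\|b_k\|^2}\le(4+2/K)Q.
$$
The identity $d=(p_\ell-(1-\theta)^\ell p)/s-\overline{b_k}$ and the convexity of $\phi^*$ give
$$
\phi^*(d)+\tfrac\nu2\|d\|^2\le Q+\tfrac32(8Q+4Q+Q)\le21Q.
$$
We also have $\mathbb V[\tilde g]\le\overline{\mathbb V_k[\tilde g]}+\overline{\|\tilde d_k\|^2}$. By (12) and (14), the left side of (11) is therefore at most
$$
5K\,\overline{\mathbb V_k[e]}-\Big(\frac{24}\theta-4\Big)\overline{\varepsilon_k}+\Big(128\theta+4+\frac2K+\frac{504}{\theta K}\Big)Q.
$$
Because $\theta\le2\cdot10^{-4}$ and $1/K\le8\theta^2$, the coefficient of $Q$ is at most $5$. After substituting for $Q$, the coefficient of $\overline{\varepsilon_k}$ is negative, and that of $\|p\|^2$ is at most one by (4). The remaining terms are
$$
5K\big(\overline{\mathbb V_k[e]}+\overline{\|b_k\|^2}\big)=5K\,\mathbb E\|e\|^2.\qquad\square
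$$

**Theorem 3** *Let $\alpha\le10^{-4}$, and let $f$ be convex with $L$-Lipschitz gradient and a nonempty set of minimizers $\mathcal S$. Suppose that the answers satisfy (2). Among the $\ell^j$ points queried by $P_j(x_0,0)$, let $\hat x$ be one whose answer has the smallest norm. Then*
$$
\|\nabla f(\hat x)\|\le3\operatorname{dist}(x_0,\mathcal S)/\lambda_j.
$$
*If Assumption 1 also holds, the residual can be halved in $O(\kappa^{\omega})$ calls, where*
$$
\omega=\frac{\ln\ell}{\ln K}\le\frac12+C_0\frac{\ln\ln(1/\alpha)}{\ln(1/\alpha)}
$$
*and $C_0$ is an absolute constant.*

**Proof.** Let $d^*:=\nabla f_{\lambda_j}(x_0)$. By (10) and Lemma 2,
$$
\begin{aligned}
\mathbb E\|g\|^2&\le2\,\mathbb V[\tilde g]+2\,\mathbb E\|e\|^2+2\|\mathbb Eg-d^*\|^2+2\|d^*\|^2\\
&\le(10K+2)\,\mathbb E\|e\|^2+4\|d^*\|^2.
\end{aligned}
$$
Since $(10K+2)\alpha^2=\frac5{16}+12\alpha^2\le\frac12$, condition (2) gives $\mathbb E\|g\|^2\le8\|d^*\|^2$. The first claim follows from $\|d^*\|\le\operatorname{dist}(x_0,\mathcal S)/\lambda_j$ and $\sqrt8(1+\alpha)/(1-\alpha)\le3$.

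Under Assumption 1, choose the least $j$ with $\lambda_j\ge6/\mu$. The residual is then halved, and $\ell^j\le\ell(288\kappa/\theta)^\omega$. The bound on $\omega$ follows from (4). $\square$

## 4 Local convergence

We now return to (1), which need not be convex. Let $B$ be the Jacobian of $c$, let $w=(x,y)$, and define
$$
\mathcal L(w):=\tfrac12\|F(x)\|^2-y^{\mathsf T}c(x),\qquad G(w):=\nabla\mathcal L(w).
$$
Our working assumption is as follows.

**Assumption 5** *The pair $w^*=(x^*,y^*)$ satisfies $G(w^*)=0$, and $H:=\nabla^2\mathcal L(w^*)$ has nullspace $\{0\}\times\operatorname{Null}(B(x^*)^{\mathsf T})$. The nonzero singular values of $H$ lie in $[\mu,L]$.*

The condition on the nullspace says that $y^*$ is noncritical (Izmailov and Solodov, 2012). It holds under the second-order sufficient condition and does not restrict the rank of $B(x^*)$.

Define the doubled residual
$$
\mathcal G(w,w'):=(G(w'),-G(w)).
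$$
Two calls evaluate $\mathcal G$ with relative error at most $\alpha$.

**Theorem 4** *Let Assumption 5 hold.*

1. *Fix $\sigma\in(0,\gamma)$ and set $\alpha_1:=\frac12(\alpha+\cos\pi\sigma)$. Apply Algorithm 2.1 with restarts to $\mathcal G$ from $(w_0,w_0)$, with the parameters of Theorem 1 for $\beta=2\sigma$ and error level $\alpha_1$. If $w_0$ is sufficiently close to $w^*$, the first components $w_i$ of the cycle outputs converge to a KKT pair with primal part $x^*$, and*
$$\|G(w_i)\|\le2^{1-i}\|G(w_0)\|.$$
*Each cycle uses $O(\kappa^{1/(2\sigma)})$ calls.*

2. *Suppose that there are no constraints and that $H$ is positive definite. For every $r\in(\rho,1)$ and every $x_0$ sufficiently close to $x^*$, Algorithm 2.2 satisfies $\|x_k-x^*\|\le C_rr^k\|x_0-x^*\|$.*

**Proof.** Let $G_0(w):=H(w-w^*)$. By Assumption 5, both $G$ and $G_0$ vanish on $w^*+\operatorname{Null}(H)$. If $\hat w$ is the projection of $w$ onto this affine space, then
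$$
G(w)-G_0(w)=\int_0^1\big(\nabla^2\mathcal L(\hat w+t(w-\hat w))-H\big)(w-\hat w)\,dt,
$$
and $\mu\|w-\hat w\|\le\|G_0(w)\|$. Thus, for each $\eta>0$, there is a ball about $w^*$ on which
$$
\|G-G_0\|\le\eta\|G_0\|.
$$
On this ball, every answer approximates $G_0$ with relative error at most $\alpha+2\eta$.

For the first claim, choose $\eta\le1/6$ with $\alpha+2\eta\le\alpha_1$. The affine map $\mathcal G_0(w,w'):=(G_0(w'),-G_0(w))$ has a skew-symmetric Jacobian and satisfies Assumptions 1 and 2. Temporarily replace the answers outside the ball by exact values of $G_0$. By Theorem 1, each cycle then halves $\|\mathcal G_0\|$.

Induction on $k\le N$ shows that every query of a cycle lies within a fixed multiple of that cycle's initial residual from its starting point. Summing a geometric series shows that the outputs converge to a zero of $\mathcal G_0$. It also shows that all queries remain in the ball when $w_0$ is close enough to $w^*$, so no answer was replaced. Finally,
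$$
\|G(w_i)\|\le\frac{1+\eta}{1-\eta}\sqrt2\,2^{-i}\|G(w_0)\|\le2^{1-i}\|G(w_0)\|.
$$

For the second claim, choose $\eta$ with $\alpha+2\eta\le\alpha_r$ and make the same replacement. Theorem 2 gives the stated bound, which keeps the iterates in the ball. $\square$

## 5 Lower bounds

Our adversary answers with a normal matrix whose eigenvalues are rotations of the true ones. For a compact set $\Lambda\subset\mathbb C\setminus\{0\}$, let
$$
E_N(\Lambda):=\inf\Big\{\max_{z\in\Lambda_\alpha}|q(z)| : q\in\mathbb R[z],\ \deg q\le N,\ q(0)=1\Big\}.
$$

**Lemma 3** *Suppose that $\Lambda$ is invariant under conjugation and contains $\mu$. For every deterministic method that starts at $0$ and makes $N$ calls, there exist a real normal matrix $H$ with spectrum in $\Lambda$, a unit vector $x^*$, and answers satisfying (2) for $G(x)=H(x-x^*)$, such that the output satisfies*
$$
\|x-x^*\|\ge E_N(\Lambda).
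$$
*This remains true if each call also returns the exact value of $(x-x^*)^{\mathsf T}H(x-x^*)$ and, for a second vector $y$ chosen by the method, the product $Hy$ with relative error at most $\alpha$.*

**Proof.** By the minimax theorem, there is a probability measure on $\Lambda_\alpha$ under which $|q|^2$ has mean at least $E_N(\Lambda)^2$ for every admissible $q$. Only finitely many moments are involved. By Carathéodory's theorem, we may take the measure to have masses $m_1,\dots,m_s$ at points $z_1,\dots,z_s$.

Choose $\lambda_i\in\Lambda$ with $|z_i-\lambda_i|\le\alpha|\lambda_i|$. On $\mathbb C^s$, viewed as $\mathbb R^{2s}$, define
$$
H_0:=\operatorname{diag}(\lambda_i),\qquad \tilde H_0:=\operatorname{diag}(z_i),\qquad \xi:=(\sqrt{m_i})_i.
$$
Then $\|(\tilde H_0-H_0)v\|\le\alpha\|H_0v\|$ for all $v$. Let $V_k$ be the real span of $\tilde H_0\xi,\dots,\tilde H_0^k\xi$, with $V_0=\{0\}$. By the choice of the measure, $\operatorname{dist}(\xi,V_N)\ge E_N(\Lambda)$. Moreover, $v\in V_{k-1}$ implies that $\tilde H_0v$ and $\tilde H_0(v-\xi)$ lie in $V_k$.

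Let $n:=2s+2N+2$. We construct a linear isometry $U:\mathbb R^{2s}\to\mathbb R^n$ and set
$$
x^*:=U\xi,\qquad H:=UH_0U^{\mathsf T}+\mu(I-UU^{\mathsf T}),
$$
with $\tilde H$ defined from $\tilde H_0$ in the same way. The answers are $\tilde H(x-x^*)$ and $\tilde Hy$, which have the required accuracy.

When the $k$-th query is submitted, we extend $U$ from $V_{k-1}$ to $V_k$. We choose the new direction, if there is one, orthogonal to the previous directions and to all vectors submitted so far. After the output is produced, we complete $U$ in the same way, counting the output as a submitted vector.

Each vector $v$ of the $k$-th query then satisfies $U^{\mathsf T}v\in V_{k-1}$. The answers to that query, including the exact quadratic value, depend only on the restriction of $U$ to $V_k$. The construction is therefore consistent. The output satisfies $U^{\mathsf T}x\in V_N$, so $\|x-x^*\|\ge\operatorname{dist}(\xi,V_N)$. $\square$

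**Theorem 5** *Fix $\alpha\in(0,1)$ and let $\kappa$ be sufficiently large. For each class below, there is $r=r(\alpha,\kappa)\in(0,1)$ with the following property. For every $N$ and every deterministic method making $N$ calls, there are a problem in the class and answers satisfying (2) for which the final distance to the solution is at least $r^N$ times the initial distance.*

1. *For quadratics satisfying Assumption 4, even with exact function values, we may take $r=\rho$. This choice is valid for every $\kappa>1$, and $\ln(1/\rho)=O(\kappa^{-1/(1+2\gamma)})$.*
2. *For affine, $L$-Lipschitz and $\mu$-strongly monotone maps, $\ln(1/r)=O(\kappa^{-1/(2\gamma)})$.*
3. *For problems (1) satisfying Assumption 5, started arbitrarily close to $w^*$, $\ln(1/r)=O(\kappa^{-1/(2\gamma)})$.*

**Proof.** Suppose that $\chi$ is analytic in the unit disk except for a simple pole at $0$, is continuous up to the circle, and vanishes at some $r\in(0,1)$. If $\deg q\le N$ and $q(0)=1$, the maximum principle for $\zeta^Nq(\chi(\zeta))$ gives
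$$
\max_{|\zeta|=1}|q(\chi(\zeta))|\ge r^N. \tag{15}
$$
Hence $E_N(\Lambda)\ge r^N$ whenever $\chi$ maps the circle into $\Lambda_\alpha$. Taking $\chi=\psi$ and applying Lemma 3 with $\Lambda=[\mu,L]$ proves the bound with $r=\rho$.

For the explicit estimates, we use
$$
\chi(\zeta):=s-t\,\frac{(1-\zeta)^b}{\zeta},\qquad s,t>0,\quad0<b\le2.
$$
This function has a zero $r\in(0,1)$, which satisfies $(1-r)^b\le s/t$. Thus
$$
\ln(1/r)\le2(s/t)^{1/b}\quad\text{whenever } s/t\le\tfrac14. \tag{16}
$$
For $\zeta=e^{i\varphi}$ with $0<\varphi<2\pi$, the number $z:=\chi(\zeta)-s$ has modulus at most $4t$ and argument $(1-b/2)(\pi-\varphi)$. In particular, $|\arg z|\le(1-b/2)\pi$.

Let $\vartheta:=\arcsin\alpha=\pi/2-\pi\gamma$. By the law of cosines, if the arguments of $z$ and $\lambda$ differ by at most $\vartheta$ and $|\lambda|=|z|/\cos\vartheta$, then
$$
|z-\lambda|\le\alpha|\lambda|. \tag{17}
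$$

*Quadratics.* Take $b=1+2\gamma$, $s=\mu$ and $4t=(L-\mu)\cos\vartheta$. Then $|\arg z|\le\vartheta$, so (17) holds with some $\lambda\in[0,L-\mu]$. Hence $\mu+z\in[\mu,L]_\alpha$. Lemma 3 and (15) give the lower bound $r^N$, and Theorem 2 forces $r\le\rho$. Now apply (16).

*Monotone maps.* Keep $s$ and $t$, and take $b=2\gamma$. Then $|\arg z|\le\pi/2+\vartheta$, so (17) holds with $\operatorname{Re}\lambda\ge0$ and $|\lambda|\le L-\mu$. Since $|\lambda|\le|\mu+\lambda|$, we have $\mu+z\in\Lambda_\alpha$ for
$$
\Lambda=\{\lambda:\operatorname{Re}\lambda\ge\mu,\ |\lambda|\le L\}.
$$
A normal matrix with spectrum in this set is $L$-Lipschitz and $\mu$-strongly monotone. We conclude from Lemma 3, (15) and (16).

*Constrained least squares.* Let $\Lambda=[-L,-\mu]\cup[\mu,L]$. Take $b=4\gamma$, $s=\mu^2\cos\vartheta$ and $4t=L^2\cos^2\vartheta-s$, which is positive for large $\kappa$. Now $|\arg z|\le2\vartheta<\pi$, and on the unit circle,
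$$
|\arg\chi|\le2\vartheta,\qquad \mu^2\cos^2\vartheta\le|\chi|\le L^2\cos^2\vartheta.
$$
The lower bound on $|\chi|$ follows by projecting $s+z$ onto the bisector of $s$ and $z$. By (17), both square roots of $\chi$ belong to $\Lambda_\alpha$.

The even part of an admissible polynomial is an admissible polynomial in the square of its variable. Therefore (15) gives $E_N(\Lambda)\ge r^N$, and (16) gives $\ln(1/r)=O(\kappa^{-2/(4\gamma)})$.

Apply Lemma 3 with $F\equiv0$ and $c(x)=H(x-x^*)$, where $H$ is symmetric. The KKT residual is $(-Hy,-H(x-x^*))$, so each call is of the kind allowed in the lemma. Its Jacobian is nonsingular with singular values in $[\mu,L]$, and Assumption 5 holds at $(x^*,0)$. Scaling $x^*$ places the solution arbitrarily close to the starting point $(0,0)$. $\square$

On these examples, ratios of residuals and ratios of distances differ by a factor of at most $\kappa$, which does not affect $\mathcal N$. Combining Theorem 5 with Theorems 1 to 3, and letting $\sigma$ increase to $\gamma$, we obtain the following summary.

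**Corollary 1** *Fix $\alpha\in(0,1)$ and let $\kappa\to\infty$.*

1. *Under Assumption 4, $\mathcal N=1/\ln(1/\rho)=\Theta(\kappa^{1/(1+2\gamma)})$.*
2. *Under Assumptions 1 and 2, $\mathcal N=\kappa^{1/(2\gamma)+o(1)}$.*
3. *Under Assumptions 1 and 3,*
$$
\frac12<\frac1{1+2\gamma}\le\liminf\frac{\ln\mathcal N}{\ln\kappa}\le\limsup\frac{\ln\mathcal N}{\ln\kappa}\le\frac1{1+\gamma}<1,
$$
*and the limit superior tends to $1/2$ as $\alpha\to0$.*

In the quadratic case, the constants in (9) and (16) are uniform for $\alpha\le\frac12$, and $1/(1+2\gamma)-\frac12$ lies between two positive multiples of $\alpha$. In that range, the $O(\sqrt\kappa)$ cost per digit is therefore retained if and only if $\alpha\ln\kappa$ stays bounded. Equivalently, $\log_2\ln\kappa$ correct leading bits of the gradient, in norm, are necessary and sufficient up to an additive constant.

## 6 Discussion and future work

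We showed that a fixed relative error in the residual changes the exponent of the condition number. We determined the new exponent for quadratics, for monotone equations with an error bound, and locally for constrained least squares with a noncritical multiplier.

Our upper bounds also apply to one stage of a precision cascade. If evaluations have absolute error at most $\tau$, we may stop at the first answer with $\|\tilde g\|\le(1+1/\alpha)\tau$. All earlier answers satisfy (2), and the final residual is at most $(2+1/\alpha)\tau$. Thus the residual can be brought within a factor of the noise level that does not depend on $\kappa$.

We did not determine the exponent for general convex functions. As $\alpha\to0$, its excess over $1/2$ is at least of order $\alpha$ and at most of order $\log\log(1/\alpha)/\log(1/\alpha)$. We do not know whether these functions are strictly harder than quadratics under (2).

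Several other questions remain. Our lower bounds concern deterministic methods in a dimension that grows with the number of calls. Our methods require $\alpha$, $L$ and $\mu$, and we have not tested them numerically. Algorithms 2.1 and 2.2 store their history, and the constants in Theorem 3 make its exponent useful only for very small $\alpha$. Replacing the fractional sums by short recurrences would be a natural first step toward an implementation.
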